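# Kullback Proximal Algorithms When the Maximum Likelihood Estimate Does Not Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kullback proximal point (KPP) algorithm of Chrétien and Hero repeatedly maximizes the log-likelihood minus $\beta$ times a divergence between posterior densities. It reduces to EM at $\beta=1$ and to maximum likelihood at $\beta=0$. Its convergence theory presupposes that the likelihood has a maximum, which is false already for Gaussian mixtures. We ask what the algorithm computes in that case. We show that, for $\beta$ in a suitable window, it escapes the spurious roots that trap EM, ignores the singularities, and converges to the consistent and efficient root of the likelihood equations. For identifiable models with exponential family complete data satisfying a growth condition, the window contains $[B\log n/n,\bar\beta]$, where $n$ is the sample size. The lower end is optimal up to the logarithm. For Gaussian mixtures in any dimension, possibly misspecified, we determine the lower end up to a polynomial factor. It is an explicit power of a likelihood ratio and is exponentially small in $n$. Within the window the consistent root is the only fixed point, and below it there is none.

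**Keywords:** *EM algorithm, Kullback proximal point iterations, unbounded likelihood, root selection, Gaussian mixtures.*

## 1 Introduction

The expectation maximization (EM) algorithm [1] is the standard tool for likelihood inference with incomplete data. Chrétien and Hero [2] identified it as a proximal point method whose penalty is the Kullback-Leibler (KL) divergence between successive posterior densities of the complete data. Weighting this penalty by a relaxation parameter $\beta_k$ gives the Kullback proximal point (KPP) algorithm. For a strictly concave likelihood they proved superlinear convergence to the maximum likelihood (ML) estimate when $\beta_k\to0$. In [3] they removed concavity and showed that interior cluster points are then global maximizers. Other penalties and objectives were treated by Tseng [4] and by Al Mohamad and Broniatowski [5]. These analyses concern a fixed sample and rely, in one form or another, on compactness.

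In many applications of EM there is no ML estimate. The likelihood of a Gaussian mixture tends to infinity when a component collapses onto a few observations [6, 7]. The likelihood equations still have a consistent root [8], but it must be recognized among many others [9]. Both ends of the KPP family therefore fail. At $\beta=1$ every root is a fixed point, and at $\beta=0$ the step is undefined. This paper asks what happens in between, and gives two answers.

The first is general (Theorem 1). Suppose that the complete data form an exponential family satisfying a growth condition, and that the observed model is identifiable up to finitely many alternatives, with nonsingular Fisher information. The map from complete to observed data is otherwise arbitrary, and no envelope condition or separation at infinity is imposed on the observed likelihood. Then KPP with $B\log n/n\le\beta_k\le\bar\beta$ converges to the efficient root from every point of any prescribed compact set. The order $1/n$ cannot be improved in general (Proposition 2).

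The second is sharp (Theorems 2 and 3). For mixtures of $K$ Gaussians in $\mathbb R^d$, the algorithm has a critical relaxation parameter

$$\beta_n^*=n^{O(1)}\max_{1\le r<K}\exp\Big\{-\frac{2(\ell_K-\ell_r)}{m(K-r)}\Big\},\qquad m=\Big\lfloor\frac{(d+1)^2}{4}\Big\rfloor ,$$

where $\ell_r$ is the largest log-likelihood at a root of the $r$-component model. For $\beta_n^*\le\beta\le\bar\beta$ the consistent root is the only fixed point in the whole parameter space, up to relabeling. For $\beta<\beta_n^*$ there is no fixed point. Every schedule $\beta_k\to0$, the regime of the superlinear convergence theorem of [2], ends in a singularity.

The closest statistical work restores consistency by constraints or penalties. Hathaway [10] bounded the ratios of the variances. Tanaka and Takemura [11] and Tanaka [12] showed, for univariate mixtures, that such bounds may shrink like $\exp(-n^\alpha)$ with $\alpha<1$, though not faster than exponentially. Conjugate penalties were studied in [13, 14, 15], and Chen and Tan [15] gave sufficient conditions for their consistency in correctly specified multivariate mixtures. A single KPP step is a penalized estimate of this conjugate type. The KPP penalty, however, moves with the iterate and vanishes at it. The limit is therefore an exact root that does not depend on the penalty, and the fixed point equation becomes a criterion for selecting among roots. We borrow the compactification method of Wald [16] as used in [11], the counting of observations near a degenerate component from [11, 15], and the bracketing method for likelihood ratios [17].

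The paper is organized as follows. Section 2 recalls the algorithm and its local behavior. Section 3 treats exponential families, and Section 4 treats Gaussian mixtures.

## 2 Background

The complete data have density $f(x;\theta)$, where $\theta$ ranges over an open subset $\Theta$ of a Euclidean space. We observe independent copies $y_1,\dots,y_n$ of $Y=h(X)$, whose model density is $g(y;\theta)$. Let $k(x|y;\theta)$ be the posterior density of $X$, and put

$$l_y(\theta)=\sum_i\log g(y_i;\theta),\qquad Q(\theta,\bar\theta)=\sum_i\mathsf E[\log f(X;\theta)\,|\,y_i;\bar\theta],$$

$$I_y(\bar\theta,\theta)=\sum_i\mathsf E\Big[\log\frac{k(X|y_i;\bar\theta)}{k(X|y_i;\theta)}\,\Big|\,y_i;\bar\theta\Big]=l_y(\theta)-l_y(\bar\theta)-Q(\theta,\bar\theta)+Q(\bar\theta,\bar\theta).\tag{1}$$

The KPP algorithm is

$$\theta^{k+1}\in\operatorname*{argmax}_{\theta\in\Theta}F_{\beta_k}(\theta^k,\theta),\qquad F_\beta(\bar\theta,\theta)=l_y(\theta)-\beta I_y(\bar\theta,\theta).\tag{2}$$

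Our results hold for any choice among the maximizers.

A *root* is a stationary point of $l_y$. A point $\bar\theta$ is a *fixed point* if it maximizes $F_\beta(\bar\theta,\cdot)$. This happens exactly when $\beta\ge\beta_c(\bar\theta)$, where

$$\beta_c(\bar\theta)=\sup_{\theta:\ l_y(\theta)>l_y(\bar\theta)}\frac{l_y(\theta)-l_y(\bar\theta)}{I_y(\bar\theta,\theta)},\qquad \sup\emptyset=0 .$$

The zeros of $\beta_c$ are the ML estimates. Minimizing $\beta_c$ therefore extends ML estimation, and it involves no tuning parameter.

Let $\Gamma(\theta)=\sup_{\theta'}Q(\theta',\theta)-Q(\theta,\theta)$ be the gain of the M step. In our models $Q$ is concave in the natural parameters, so $\Gamma(\theta)=0$ exactly at the roots.

**Proposition 1.** *If $0<\beta_k\le1$, then $l_y(\theta^{k+1})\ge l_y(\theta^k)+\Gamma(\theta^k)$. In particular, for such relaxation parameters every fixed point is a root.*

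*Proof:* For every $\theta'$,
$$l_y(\theta^{k+1})\ge F_{\beta_k}(\theta^k,\theta^{k+1})\ge F_{\beta_k}(\theta^k,\theta')\ge F_1(\theta^k,\theta').$$
By (1), the last term equals $l_y(\theta^k)+Q(\theta',\theta^k)-Q(\theta^k,\theta^k)$. □

Throughout, *eventually* means almost surely for all large $n$. The letters $c,C$ denote positive deterministic constants that may change from line to line and do not depend on $n$, $\beta$ or $\theta$. Both classes of models below will be shown to satisfy the following condition.

**(R)** Almost surely, $l_y/n$ and $I_y/n$ converge to continuous limits $L$ and $J$, uniformly on compact sets, together with their first two derivatives in the last argument. The set $\Theta^*$ of maximizers of $L$ is finite and nonempty. For $a\neq b$ in $\Theta^*$ we have $J(a,b)>0$, and $\nabla^2L$ is negative definite on $\Theta^*$.

Part (ii) of the next lemma is a quantitative form of the argument in [2, Theorem 2].

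**Lemma 1.** *Under (R) there are disjoint closed balls $U_a$, of a common radius and centered at the points $a\in\Theta^*$, for which the following holds eventually. Each $U_a$ contains exactly one root $\hat\theta_a$, which maximizes $l_y$ on $U_a$, and $\hat\theta_a\to a$. If $\theta^k\in U_a$, $\theta^{k+1}\in U_b$ and $0<\beta_k\le c$, then*

*(i) for $b\ne a$, $\;l_y(\hat\theta_b)-l_y(\hat\theta_a)\ge c\beta_kn$;*

*(ii) for $b=a$, $\;\|\theta^{k+1}-\hat\theta_a\|\le C\beta_k\|\theta^k-\hat\theta_a\|$.*

*Proof:* Choose the radius so small that, eventually, $\nabla^2l_y\preceq-c_1n\,\mathrm{Id}$ on each ball, $I_y\le c_2n$ on $U_a\times U_a$, and $I_y\ge2c_2n$ on $U_a\times U_b$ for $b\ne a$. Strict concavity and uniform convergence give the claims about $\hat\theta_a$.

For (i), compare $\theta^{k+1}$ with $\hat\theta_a$ in (2). This gives $l_y(\hat\theta_b)-2c_2\beta_kn\ge l_y(\hat\theta_a)-c_2\beta_kn$.

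For (ii), the gradient of $I_y(\theta^k,\cdot)$ vanishes at $\theta^k$ and is $Cn$-Lipschitz on $U_a$. The optimality condition for (2) then yields
$$c_1n\|\theta^{k+1}-\hat\theta_a\|\le\|\nabla l_y(\theta^{k+1})\|\le C\beta_kn\big(\|\theta^k-\hat\theta_a\|+\|\theta^{k+1}-\hat\theta_a\|\big).$$
For small $\beta_k$ the last term is absorbed on the left. □

## 3 Convergence of the KPP Algorithm in Exponential Families

In this section we show that the penalty confines the iterates to a compact set, although the likelihood may be unbounded.

### 3.1 Uniform estimates

**Assumptions 1.**

(i) $f(x;\theta)=\exp\{\theta^{\mathsf T}T(x)-A(\theta)\}$ is a minimal exponential family whose natural parameter space $\Theta\subset\mathbb R^p$ is open. The data are drawn from $g(\cdot;\theta^*)$ with $\theta^*\in\Theta$.

(ii) $\|\nabla A(\theta)\|\le e^{C(1+D(\theta))}$, where $D(\theta)=\mathrm{KL}(f(\cdot;\theta^*)\,\|\,f(\cdot;\theta))$.

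(iii) Only finitely many $\theta$ give $Y$ the same law as $\theta^*$, and the Fisher information of $Y$ is nonsingular at each of them.

Assumption (ii) involves only the complete data. It is immediate for multinomial and Poisson families. It holds for Gaussian families, because $\log\|\Sigma\|\le2D+C$ and $\|\mu-\mu^*\|^2\le(2D+C)\|\Sigma\|$. It passes to finite mixtures with the label included in $X$, because $D$ dominates a positive combination of the divergences of the components.

Neither a change of reference measure nor a translation of $\theta$ or $T$ affects (2). We may thus assume that $\theta^*=0$, $f(\cdot;0)=1$ and $\mathsf ET=0$, where unmarked expectations refer to $\theta^*$. Then $A=D\ge0$ and $l_y(0)=0$. Put
$$A_y(\theta)=\log\mathsf E[e^{\theta^{\mathsf T}T}|Y=y],\qquad \bar A=\frac1n\sum_iA_{y_i}.$$
For almost every $y$ the function $A_y$ is finite and smooth on $\Theta$, and

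$$l_y=n(\bar A-A),\qquad I_y(\bar\theta,\theta)=n\big[\bar A(\theta)-\bar A(\bar\theta)-\nabla\bar A(\bar\theta)^{\mathsf T}(\theta-\bar\theta)\big].\tag{3}$$

Let $\mathcal M$ be the interior of the convex hull of the support of $T$. We use the standard facts [18] that $\nabla A(\Theta)=\mathcal M$ and that the convex conjugate $A^*$ is finite and continuous on $\mathcal M$. As $0\in\mathcal M$, we have $A(\theta)\ge c\|\theta\|-C$. The sublevel sets of $A$ are therefore compact subsets of $\Theta$.

**Lemma 2.** *Condition (R) holds. For each compact $\mathcal C\subset\Theta$, eventually,*
$$I_y(\bar\theta,\theta)\ge l_y(\theta)+n\,(cA(\theta)-C)\qquad(\bar\theta\in\mathcal C,\ \theta\in\Theta).\tag{4}$$

*Proof:* Suppose that $v+[-2\epsilon,2\epsilon]^p\subset\Theta$, and let $\theta\in v+[-\epsilon,\epsilon]^p$. The variable $Z=\mathsf E[e^{v^{\mathsf T}T+2\epsilon\|T\|_1}|Y]$ is integrable, and $W=\|\mathsf E[T|Y]\|$ is square integrable. Jensen's inequality gives $-CW\le A_Y(\theta)\le\log Z$. Hence $\mathsf E[e^{\epsilon\|T\|_1}|Y;\theta]\le Ze^{CW}$. Since $s\mapsto\log^2(e+s)$ is concave,
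$$\mathsf E[\|T\|^2|Y;\theta]\le C\big(1+\log^2(e+Z)+W^2\big).$$
Thus $A_Y$ and its first two derivatives have locally integrable envelopes. By the uniform law of large numbers, $\bar A\to A_\infty=\mathsf EA_Y$ in $C^2$ on compact sets.

The limit $L(\theta)$ is minus the KL divergence between the laws of $Y$ under $0$ and $\theta$. So $\Theta^*$ is the finite set in (iii), and $-\nabla^2L$ equals the Fisher information there. For $a\ne b$ in $\Theta^*$, the chain rule for KL divergence gives $J(a,b)=\mathrm{KL}(f(\cdot;a)\|f(\cdot;b))>0$. This proves (R).

The vector $\nabla A_\infty(\bar\theta)$ is the mean of $T$ under the positive density $e^{\bar\theta^{\mathsf T}T-A_Y(\bar\theta)}$, so it belongs to $\mathcal M$. Hence, for a small $c$, the vectors $t=\nabla\bar A(\bar\theta)$ with $\bar\theta\in\mathcal C$ eventually have $t/(1-c)$ in a fixed compact subset of $\mathcal M$. Fenchel's inequality gives $t^{\mathsf T}\theta\le(1-c)A(\theta)+C$. Finally, (3) can be written as
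$$I_y(\bar\theta,\theta)=l_y(\theta)+n[A(\theta)-t^{\mathsf T}\theta]+I_y(\bar\theta,0),$$
and the last term is nonnegative. □

The next lemma shows that discarding data cannot create singularities that outgrow the complete data divergence. The coefficient of $A$ is a constant here, whereas it is of order $n$ in (4).

**Lemma 3.** *Eventually, $l_y(\theta)\le C(\log n+A(\theta))$ for all $\theta\in\Theta$.*

*Proof:* Fix an integer $R\ge1$ and let $\mathcal B_R=\{A\le R\}$. By (ii), $\|\nabla A\|\le M=e^{C(R+2)}$ on $\mathcal B_{R+1}$. A segment of length at most $1/M$ starting in $\mathcal B_R$ therefore stays in $\mathcal B_{R+1}$, and $A$ is $M$-Lipschitz on it.

Put $\rho=1/(pM)$. Cover $\mathcal B_R\subset[-CR,CR]^p$ by at most $n^pe^{C_1R}$ cubes of half-side $\rho/n$ with centers in $\mathcal B_R$. On the cube with center $v$,
$$f(x;\theta)\le\bar f(x):=e^{1/n}f(x;v)\,e^{\rho\|T(x)\|_1/n}.$$
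By Jensen's inequality,
$$(\mathsf E\bar f)^n\le e\,\mathsf E[e^{\rho\|T\|_1};v]\le e\sum_{s\in\{-1,1\}^p}e^{A(v+\rho s)-A(v)}\le2^pe^2.$$
The function $\bar g=\mathsf E[\bar f|Y]$ dominates $g(\cdot;\theta)$ throughout the cube, and $\mathsf E\prod_i\bar g(y_i)\le2^pe^2$. Markov's inequality and a union bound give
$$\mathsf P\Big(\sup_{\mathcal B_R}l_y>(p+2)\log n+(C_1+1)R\Big)\le2^pe^2n^{-2}e^{-R}.$$
Sum over $R$ and $n$, and apply the Borel-Cantelli lemma. □

### 3.2 Asymptotic convergence

**Theorem 1.** *Let Assumptions 1 hold and let $\mathcal C\subset\Theta$ be compact. There are constants $B,\bar\beta>0$ such that the following holds eventually. If $\theta^0\in\mathcal C$ and*
$$B\log n/n\le\beta_k\le\bar\beta\quad\text{for all }k,$$
*then every step (2) is well defined, and $\theta^k$ converges to one of the roots $\hat\theta_a$, with*
$$\|\theta^{k+1}-\hat\theta_a\|\le C\beta_k\|\theta^k-\hat\theta_a\|\qquad(k\ge1).\tag{5}$$
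*For $\beta$ in this window each $\hat\theta_a$ is a fixed point, and $\mathcal C$ contains no other. Moreover $\sqrt n(\hat\theta_a-a)$ is asymptotically centered normal, with covariance the inverse Fisher information.*

*Proof:* Enlarge $\mathcal C$ to contain the balls $U_a$. Let $\bar\theta\in\mathcal C$ and $\log n/n\le\beta\le1$. Lemmas 2 and 3 give, eventually,
$$F_\beta(\bar\theta,\theta)\le C(\log n+A(\theta))-\beta n\,(cA(\theta)-C)\le\beta n\,\big(C'-\tfrac c2A(\theta)\big).$$
On the other hand $F_\beta(\bar\theta,0)\ge-C\beta n$. The maximum therefore exists, and all maximizers lie in a compact set $\mathcal C'$ that is independent of $n$ and $\beta$.

Each maximizer also satisfies $l_y\ge-C\beta n$. Outside the interiors of the balls, $L\le-c$ on $\mathcal C'$. By uniform convergence, if $\bar\beta$ is small then every step from $\mathcal C$ ends in some $U_a$.

We have $l_y(\hat\theta_a)\ge l_y(a)=0$, and $l_y(\hat\theta_b)\le C\log n$ by Lemma 3. For $B$ large, Lemma 1(i) thus excludes a step from one ball to another. Lemma 1(ii) gives (5), and convergence follows once $C\bar\beta\le1/2$.

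Starting the iteration at $\hat\theta_a$, or at a fixed point in $\mathcal C$, proves the statement on fixed points. The last claim follows from the usual Taylor expansion of the score at $a$, since the normalized Hessians converge locally uniformly. □

### 3.3 Discussion

Theorem 1 gives a global characterization of the consistent root: it maximizes $l_y-\beta I_y(\hat\theta_a,\cdot)$ over all of $\Theta$, even if $\sup l_y=\infty$. The lower end of the window is optimal up to the logarithm.

**Proposition 2.** *There is a model satisfying Assumptions 1 in which $F_\beta(\bar\theta,\cdot)$ is unbounded above for every sample, every $\bar\theta$ and every $\beta<1/(n+1)$.*

*Proof:* Let $X=(Z,\rho,\omega)$, with $Z\in\{0,1\}$, $\rho>0$ and $\omega$ on the unit circle. The reference measure is the product of counting measure, $e^{-\rho}d\rho$ and the uniform law. Take $T=(Z,Z\rho\omega)$, $\theta=(\tau,v)$ and $Y=\omega$. Then $\Theta=\mathbb R\times\{\|v\|<1\}$, and
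$$A(\theta)=\log\Big(1+\frac{e^\tau}{\sqrt{1-\|v\|^2}}\Big),\qquad g(y;\theta)=e^{-A(\theta)}\Big(1+\frac{e^\tau}{1-v^{\mathsf T}y}\Big).$$
Assumption (ii) holds because $\|\nabla A\|\le2/(1-\|v\|^2)$ and $D\ge-c\log(1-\|v\|^2)-C$.

In complex notation, $Y$ has moments $\alpha\zeta^j$ for $j\ge1$, where $\alpha=\mathsf P(Z=1;\theta)$ and $\zeta=v/(1+\sqrt{1-\|v\|^2})$. If $v^*\ne0$, the first two moments determine $\theta$ through a smooth formula. This gives (iii).

Now take $v=(1-\epsilon)y_1$ and $e^\tau=\sqrt{1-\|v\|^2}\in[\sqrt\epsilon,1]$, so that $A=\log2$. As $\epsilon\to0$,
$$l_y(\theta)\ge\tfrac12\log(1/\epsilon)-O(1),\qquad Q(\theta,\bar\theta)\ge-\tfrac n2\log(1/\epsilon)-O(1).$$
By (1), $F_\beta\ge\frac12(1-\beta-\beta n)\log(1/\epsilon)-O(1)\to\infty$. □

## 4 Application to Gaussian Mixtures

For Gaussian mixtures the window is much wider, its lower end can be computed, and fixed points can be classified without restriction to a compact set.

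### 4.1 The mixture problem

Let $\Theta_r$ be the set of parameters $(\alpha_j,\mu_j,\Sigma_j)_{j\le r}$ with positive weights summing to one and positive definite $d\times d$ covariances. Write $g(\cdot;\theta)=\sum_j\alpha_j\phi_j$, where $\phi_j$ is the $N(\mu_j,\Sigma_j)$ density. The missing data are the labels, and (2) is run on $\Theta_K$ with $K\ge2$.

Let $\lambda_j$ be the least eigenvalue of $\Sigma_j$, and $\lambda(\theta)=\min_j\lambda_j$. Put
$$L(\theta)=\mathsf E\log g(Y;\theta),\qquad L_r=\sup_{\Theta_r}L,\qquad m=\max_{1\le s\le d}s(d+1-s)=\lfloor(d+1)^2/4\rfloor .$$

**Assumptions 2.** The data are drawn from a density $g^*$ such that:

(i) $g^*$ is bounded and $\mathsf Ee^{\eta\|Y\|^2}<\infty$ for some $\eta>0$;

(ii) $g^*$ is not a mixture of fewer than $K$ Gaussians;

(iii) up to relabeling, $L$ has only one maximizer on $\Theta_K$, and its Hessian there is negative definite.

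The model need not be correct. If $g^*$ is a mixture of $K$ distinct Gaussians, the assumptions hold by identifiability [19] and the linear independence of polynomial multiples of distinct Gaussian densities.

Given $\bar\theta$, let $w_{ij}=w_{ij}(\bar\theta)$ be the posterior probability that $y_i$ has label $j$, and let $N_j=\sum_iw_{ij}$. Let $\hat\mu_j$ and $\hat\Sigma_j$ be the corresponding weighted mean and covariance. Then

$$-Q(\theta,\bar\theta)=\sum_j\frac{N_j}2\Big[2\log\frac1{\alpha_j}+\log\det(2\pi\Sigma_j)+\operatorname{tr}(\Sigma_j^{-1}\hat\Sigma_j)+(\mu_j-\hat\mu_j)^{\mathsf T}\Sigma_j^{-1}(\mu_j-\hat\mu_j)\Big].\tag{6}$$

For $n>d$, almost surely all $\hat\Sigma_j$ are positive definite. Also $l_y(\theta)\le\frac{nd}2\log(1/\lambda(\theta))$. By (1) and (6), for $0<\beta\le1$ the function $F_\beta(\bar\theta,\theta)$ tends to $-\infty$ as $\theta$ leaves the compact subsets of $\Theta_K$. Every step (2) therefore exists.

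### 4.2 Thin components

**Lemma 4.** *There is $\gamma>0$ with the following property. Call a component* thin *if $\lambda_j<n^{-\gamma-3}$. Eventually, $\max_i\|y_i\|^2\le C\log n$, and for every thin component:*

*(i) there is a set $S_j$ of at most $d$ indices such that $\phi_j(y_i)\le e^{-n^2}\lambda_j^{m+1}$ for $i\notin S_j$;*

*(ii) $\sum_{i\in S}\log\phi_j(y_i)\le\frac m2\log(1/\lambda_j)+C\log n$ whenever $|S|\le d$.*

*Proof:* The bound on $\|y_i\|$ follows from Assumption 2(i). The probability that $\|Y\|\le n$ and that $Y$ is within $\epsilon$ of a given proper affine subspace is at most $C\epsilon n^{d-1}$. Take $\epsilon=n^{-2d-2}$ and use a union bound. Eventually, every observation is at distance at least $\epsilon$ from the affine hull of any $d$ or fewer others.

For a set $S$ of $s\le d+1$ indices, let $W_S=\sum_{i\in S}(y_i-\bar y_S)(y_i-\bar y_S)^{\mathsf T}$, where $\bar y_S$ is their mean. The product of the $s-1$ largest eigenvalues of $W_S$ is $1/s$ times a product of $s-1$ such squared distances. Each eigenvalue is at most $n$. Hence all $s-1$ of them are at least $n^{-\gamma}$, for some $\gamma$ depending only on $d$.

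Let $u$ be a unit eigenvector for $\lambda_j$. The case $s=d+1$ shows that at most $d$ observations satisfy $(u^{\mathsf T}(y_i-\mu_j))^2<n^{-\gamma}/(d+1)$. Let $S_j$ be their indices. For the others,
$$\phi_j(y_i)\le\lambda_j^{-d/2}\exp\Big\{-\frac{n^{-\gamma}}{2(d+1)\lambda_j}\Big\},$$
which implies (i) because $n^{-\gamma}/\lambda_j>n^3$.

For (ii), let $\sigma_t$ and $\omega_t$ be the eigenvalues of $\Sigma_j$ and $W_S$, both in decreasing order. By von Neumann's trace inequality, $\operatorname{tr}(\Sigma_j^{-1}W_S)\ge\sum_t\omega_t/\sigma_t$. Therefore
$$\sum_{i\in S}\log\phi_j(y_i)\le\sum_{t=1}^d\Big(\frac s2\log\frac1{\sigma_t}-\frac{\omega_t}{2\sigma_t}\Big).$$
Each term with $t<s$ is at most $\frac s2\log(s/\omega_t)\le C\log n$. Each of the other $d+1-s$ terms is at most $\frac s2\log(1/\lambda_j)$. □

**Lemma 5.** *We have $L_1<\dots<L_K$. For $r\le K$, the set $\Theta_r^*$ of maximizers of $L$ on $\Theta_r$ is nonempty and compact. For each open $V\supset\Theta_r^*$ there is $\delta>0$ such that, eventually,*
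$$\sum_{i\notin S}\log\big(g(y_i;\theta)+e^{-n^2}\big)\le n(L_r-\delta)\tag{7}$$
*for all $\theta\in\Theta_r\setminus V$ without thin components and all $S$ with $|S|\le Kd$.*

*Proof:* Let $\theta_n$ be a sequence in $\Theta_r$. Pass to a subsequence along which the weights converge and each component either converges or escapes. There are three ways to escape:

- $\lambda_j\to0$, in which case $\{\phi_j\ge t\}$ lies in a slab of vanishing width for each $t>0$;
- $\lambda_j$ stays away from zero and $\|\Sigma_j\|\to\infty$;
- $\Sigma_j$ converges to a positive definite matrix and $\|\mu_j\|\to\infty$.

In each case $\phi_j(Y)\to0$ in probability. Let $g_\infty$ be the limit of $\sum\alpha_j\phi_j$ over the converging components.

For $M>1>\epsilon>0$ put $\psi_\theta=\log(\epsilon+\sum_j\min\{\alpha_j\phi_j,M\})$. Then
$$\log(g(\cdot;\theta)+\epsilon)\le\psi_\theta+\sum_j\log^+(\phi_j/M).\tag{8}$$
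The ellipsoid $\{\phi_j\ge t\}$ has volume at most $1/t$, hence probability at most $C/t$. So $\mathsf E\log^+(\phi_j/M)\le C/M$. Apply bounded convergence to $\psi_{\theta_n}$, then let $M\to\infty$ and $\epsilon\to0$. This gives
$$\limsup L(\theta_n)\le\mathsf E\log g_\infty.\tag{9}$$

Applied to a maximizing sequence, (9) shows that $L_r$ is attained by a mixture $g$ of at most $r$ Gaussians. Suppose that $L_{r+1}=L_r$ with $r<K$. For any Gaussian density $\phi$, differentiate $\mathsf E\log((1-t)g+t\phi)$ at $t=0^+$, using monotone convergence. The result is $\int\phi g^*/g\le1$. Concentrating $\phi$ at Lebesgue points gives $g^*\le g$ almost everywhere. Thus $g^*=g$, which contradicts Assumption 2(ii).

If a component escapes or a weight tends to zero, then $\mathsf E\log g_\infty\le L_{r-1}$, with $L_0=-\infty$. Together with (9), this shows that $\Theta_r^*$ is compact. It also gives $\delta>0$ such that $\mathsf E\log g_\infty\le L_r-2\delta$ for every limit of a sequence in $\Theta_r\setminus V$.

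It remains to repeat the proof of (9) for the empirical measure $\mathsf P_n$. We use standard properties of Vapnik-Chervonenkis (VC) classes [20, Sections 2.4 and 2.6]. The functions $\min\{\alpha\phi,M\}$ are a fixed monotone transform of quadratic polynomials, so they form a bounded VC-subgraph class. Since $\psi_\theta$ is a Lipschitz function of $r$ of them, $\sup_\theta|\mathsf P_n\psi_\theta-\mathsf E\psi_\theta|\to0$ almost surely.

Ellipsoids also form a VC class, so eventually $|\mathsf P_n-\mathsf P|\le n^{-1/3}$ on all of them. A component that is not thin has $\phi_j\le n^C$. Hence
$$\mathsf P_n\log^+(\phi_j/M)=\int_M^{n^C}\mathsf P_n(\phi_j\ge t)\frac{dt}t\le\frac CM+Cn^{-1/3}\log n .$$
The right side of (8) is at least $\log\epsilon$, so omitting $Kd$ observations raises its average by at most $O(1/n)$. If (7) failed for infinitely many $n$, a subsequence would thus give $L_r-\delta\le\mathsf E\log g_\infty\le L_r-2\delta$, a contradiction. □

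Condition (R) now holds on $\Theta_K$. The relevant derivatives are bounded by polynomials in $y$ on compact sets. Since $L_K>L_{K-1}$, the components of the maximizer of $L$ are distinct, so different relabelings have different posteriors. The roots $\hat\theta_a$ of Lemma 1 are the relabelings of a single root $\hat\theta$.

Fix relatively compact open sets $V_r\supset\Theta_r^*$, taking for $V_K$ the union of the interiors of the balls $U_a$. Let $\ell_r$ be the supremum of $l_y$ over the points of $\Theta_r$ without thin components. It is nondecreasing in $r$, since a component can be split. By Lemma 5 and uniform convergence, it is eventually attained at a root in $V_r$, and
$$\ell_r/n\to L_r,\qquad \ell_K=l_y(\hat\theta).$$

**Lemma 6.** *Eventually, for $r\le K$, if $\theta\in\Theta_r$ has a thin component and $\Gamma(\theta)\le1$, then $r\ge2$ and $l_y(\theta)\le\ell_{r-1}+1$. In particular, $\ell_r$ is the largest value of $l_y$ at a root in $\Theta_r$.*

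*Proof:* Take $w_{ij}=w_{ij}(\theta)$. We first show that $g(y_i;\theta)\ge e^{-Cn}$ for every $i$. Choose $j$ with $w_{ij}\ge1/K$, so that $1/K\le N_j\le n$. Each of the following changes raises $Q(\cdot,\theta)$ by at most one.

- Replacing the weights by equal weights gives $N_j\log\alpha_j\ge-n\log K-1$.
- Replacing $\phi_j$ by the standard Gaussian gives $\log\max\phi_j\ge-C\log n$.
- Doubling $\Sigma_j$ gives $\frac14w_{ij}(y_i-\mu_j)^{\mathsf T}\Sigma_j^{-1}(y_i-\mu_j)\le1+\frac{nd}2\log2$.

Together these yield $\alpha_j\phi_j(y_i)\ge e^{-Cn}$.

Now let $j$ be thin, and suppose that $N_j\ge1/(2K)$. By Lemma 4(i) and the bound just proved, $w_{ij}\le e^{-n}\lambda_j$ for $i\notin S_j$. Choose a hyperplane that contains all $y_i$ with $i\in S_j$ and at least one observation. Let $u$ be its unit normal. Then
$$u^{\mathsf T}\hat\Sigma_ju\le Cne^{-n}\lambda_j\log n\le e^{-n/2}u^{\mathsf T}\Sigma_ju .$$
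So one of the eigenvalues $\rho_t$ of $\Sigma_j^{-1}\hat\Sigma_j$ is at most $e^{-n/2}$. By (6),
$$\Gamma(\theta)\ge\frac{N_j}2\sum_t(\rho_t-1-\log\rho_t)\ge\frac{n/2-1}{4K}>1,$$
a contradiction.

The thin components therefore have total posterior mass at most $1/2$, and some component is not thin. Since $-\log(1-t)\le2t$ on $[0,\frac12]$, deleting the thin components lowers $l_y$ by at most one. Renormalizing the weights does not lower it further. □

The next lemma measures the height of the singularities. Put $q_r=m(K-r)/2$.

**Lemma 7.** *Eventually, the following hold.*

*(i) If $\theta\in\Theta_K$ has a thin component, then for some $1\le r<K$,*
$$l_y(\theta)\le\ell_r+q_r\log(1/\lambda(\theta))+C\log n.$$

*(ii) For $1\le r<K$ and $0<\lambda\le1$ there is $\theta\in\Theta_K$ with*
$$l_y(\theta)\ge\ell_r+q_r\log(1/\lambda)-C\log n,\qquad\sup_{\bar\theta}I_y(\bar\theta,\theta)\le n^2/\lambda .$$

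*Proof:* (i) Let $S$ be the union of the sets $S_j$ over the thin components. For $i\in S$, bound $g(y_i;\theta)$ by $\max_j\phi_j(y_i)$. This is at most $n^C$, unless it is attained by a thin $j$ with $i\in S_j$. Grouping the latter indices by $j$ and using Lemma 4(ii),
$$\sum_{i\in S}\log g(y_i;\theta)\le\frac m2\sum_{j\text{ thin}}\log(1/\lambda_j)+C\log n.\tag{10}$$

Suppose that $r\ge1$ components are not thin, and let $\theta'\in\Theta_r$ be their renormalized mixture. For $i\notin S$ we have $g(y_i;\theta)\le g(y_i;\theta')+e^{-n^2}$. If $\theta'\notin V_r$, the sum of the logarithms over $i\notin S$ is at most $\ell_r$, by (7). If $\theta'\in V_r$, then $g(y_i;\theta')\ge n^{-C}$ for all $i$, and the sum is at most $l_y(\theta')+C\log n\le\ell_r+C\log n$. Adding (10) proves the claim.

If all components are thin, each $i\notin S$ has $\log g(y_i;\theta)\le-n^2+(m+1)\log\max_j\lambda_j<0$. One such term cancels one summand of (10). Since $-n^2\le\ell_1$, the claim holds with $r=1$.

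(ii) Start from a point of $V_r$ attaining $\ell_r$, and give it total weight $1-(K-r)/n$. Choose $K-r$ disjoint groups of $s=\lfloor(d+1)/2\rfloor$ observations. For each group, add a component of weight $1/n$ centered at one of its members. Give it variance $1$ along the affine hull of the group and variance $\lambda$ in the $d+1-s$ orthogonal directions.

Each member of a group gains at least $\frac{d+1-s}2\log(1/\lambda)-C\log n$ in log-likelihood, and the other observations lose at most $C$ in total. As $s(d+1-s)=m$, the first bound follows.

For any $\bar\theta$ and $\theta$, nonnegativity of entropy gives
$$I_y(\bar\theta,\theta)\le\sum_i\max_j\log\frac1{w_{ij}(\theta)}.\tag{11}$$
For the point just constructed, each term is at most $C\lambda^{-1}\log n$. □

### 4.3 The critical relaxation parameter

Define
$$\Lambda_n=\min_{1\le r<K}\frac{\ell_K-\ell_r}{q_r},\qquad\kappa=\min_{1\le r<K}\frac{2(L_K-L_r)}{m(K-r)} .$$
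By Lemma 5, $\Lambda_n/n\to\kappa>0$ almost surely. At $\theta=\hat\theta$ the terms of (11) are at most $C(1+\|y_i\|^2)$. Hence, eventually,
$$F_\beta(\bar\theta,\hat\theta)\ge\ell_K-C\beta n\qquad\text{for every }\bar\theta\in\Theta_K.\tag{12}$$

**Theorem 2.** *Under Assumptions 2 there are constants $B,\bar\beta>0$ such that, for each compact $\mathcal C\subset\Theta_K$, the following hold eventually.*

*(i) Let $\theta^0\in\mathcal C$. As long as $n^Be^{-\Lambda_n}\le\beta_k\le\bar\beta$, the iterates $\theta^1,\theta^2,\dots$ stay in one ball $U_a$ and satisfy (5). If this holds for all $k$, they converge to a relabeling of $\hat\theta$.*

*(ii) Let $\theta^0\in\Theta_K$ be arbitrary and $0<\beta_k\le1$. If $\beta_k\le n^{-B}e^{-\Lambda_n}$ for even one $k$, then $l_y(\theta^k)\to\infty$ and $\lambda(\theta^k)\to0$.*

*Proof:* (i) Enlarge $\mathcal C$ to contain the balls $U_a$. By the uniform law of large numbers, eventually $N_j\ge cn$ and $\hat\Sigma_j\succeq c\,\mathrm{Id}$ for all $\bar\theta\in\mathcal C$. The entropy of the posterior labels is at most $n\log K$. So (6), with the inequality $\log\sigma+c/\sigma\ge c/(2\sigma)-C$, gives
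$$I_y(\bar\theta,\theta)\ge l_y(\theta)-Q(\theta,\bar\theta)-n\log K\ge l_y(\theta)+n\Big(\frac c{\lambda(\theta)}-C\Big).\tag{13}$$

Let $\theta$ maximize $F_\beta(\bar\theta,\cdot)$, with $\bar\theta\in\mathcal C$ and $\beta$ in the stated range. By (12), $l_y(\theta)\ge\ell_K-C\beta n\ge-Cn$.

Suppose that $\theta$ has a thin component. Then (13) gives $I_y(\bar\theta,\theta)\ge1/\lambda(\theta)$ for large $n$, and no constant below depends on $\mathcal C$. Apply Lemma 7(i) and maximize over $\lambda$. For some $r<K$,
$$F_\beta(\bar\theta,\theta)\le\ell_r+q_r\log(1/\beta)+C\log n\le\ell_K-q_r(\Lambda_n+\log\beta)+C\log n .$$
Comparison with (12) yields
$$\Lambda_n+\log\beta\le C(\log n+\beta n).$$
For $\beta\le1/n$ this is impossible if $B$ is large. For $1/n<\beta\le\bar\beta$ the left side is at least $\kappa n/2$, so it is impossible if $\bar\beta$ is small.

Thus $\theta$ has no thin component. For small $\bar\beta$, its likelihood is too large for (7) to hold, so $\theta\in V_K$. All the roots $\hat\theta_a$ have the same likelihood, so Lemma 1(i) excludes steps between balls. Lemma 1(ii) gives (5), and we take $C\bar\beta\le1/2$.

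(ii) Let $r$ attain the minimum in $\Lambda_n$, and apply Lemma 7(ii) with $\lambda=\beta_kn^2\le1$. For $B$ large,
$$l_y(\theta^{k+1})\ge\max_\theta F_{\beta_k}(\theta^k,\theta)\ge\ell_r+q_r\log(1/\beta_k)-C\log n>\ell_K+1 .$$
Every point with $l_y>\ell_K+1$ has a thin component, and so has $\Gamma>1$ by Lemma 6. By Proposition 1, each later step raises $l_y$ by more than one. Since $l_y\le\frac{nd}2\log(1/\lambda(\theta))$, it follows that $\lambda(\theta^k)\to0$. □

**Theorem 3.** *Let Assumptions 2 hold and put $\beta_n^*=\beta_c(\hat\theta)$. There are $B,\bar\beta>0$ such that, eventually,*
$$|\log\beta_n^*+\Lambda_n|\le B\log n,$$
*while $\beta_c(\theta)>\bar\beta$ for every $\theta\in\Theta_K$ that is not a relabeling of $\hat\theta$. In particular, $n^{-1}\log\beta_n^*\to-\kappa$ almost surely. Up to relabeling, the KPP algorithm has no fixed point for $0<\beta<\beta_n^*$ and exactly one for $\beta_n^*\le\beta\le\bar\beta$.*

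*Proof:* The proof of Theorem 2(i), started at $\hat\theta$, shows that $\hat\theta$ is a fixed point for $\beta=n^Be^{-\Lambda_n}$. By Theorem 2(ii) it is not one for $\beta=n^{-B}e^{-\Lambda_n}$. This locates $\beta_n^*$.

Let $\theta$ be a fixed point for $\beta=\bar\beta$. It is a root by Proposition 1, and $l_y(\theta)\ge\ell_K-C\bar\beta n$ by (12). For small $\bar\beta$ this exceeds $\ell_{K-1}+1$, so Lemma 6 excludes thin components. Then (7) puts $\theta$ in $V_K$, where the only roots are the relabelings of $\hat\theta$. □

### 4.4 Discussion

By Theorem 3, the minimizer of $\beta_c$ over the whole parameter space is eventually $\hat\theta$. This estimator is affine equivariant, and it is efficient when the model is correct. The consistent root is separated from all others by a wide gap: its value of $\beta_c$ is exponentially small, while theirs stay above a constant.

The exponent is explicit for $K=2$. If $g^*$ is a mixture of two distinct Gaussians, then $\kappa$ is $2/m$ times the KL divergence from $g^*$ to the Gaussian with the same mean and covariance. In dimension one, with $H$ the differential entropy of $g^*$,
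$$(\beta_n^*)^{1/n}\longrightarrow\frac{e^{2H}}{2\pi e\operatorname{Var}Y},$$
which is the ratio of entropy power to variance.

Theorem 2 also describes vanishing schedules. With $\beta_k=2^{-k}\bar\beta$, the iterates approach $\hat\theta$ superlinearly for $\kappa n/\log2+o(n)$ iterations and then leave for a singularity. Holding $\beta_k$ at a floor such as $e^{-\sqrt n}$ prevents this, and leaves a linear rate with factor $O(e^{-\sqrt n})$.

Finally, Lemma 7 identifies the constant left open between the two regimes of [11, 12] for Gaussian components. Under the constraint $\lambda(\theta)\ge e^{-cn}$, the ML estimate is eventually $\hat\theta$ if $c<\kappa$, and has a thin component if $c>\kappa$.

## 5 Conclusions

We have shown that the Kullback proximal algorithm remains a valid estimation procedure when there is no ML estimate for it to converge to. In a window of relaxation parameters, the penalty is weak enough to release the iterates from spurious roots and strong enough to keep them from singularities. For exponential family complete data we located the lower end of this window up to a logarithm in the worst case. For Gaussian mixtures we obtained its exact exponential rate and proved that the fixed point is unique.

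As in the convergence theorems of [2], the steps are exact global maximizations, and we make no claim about their cost. We have not determined the largest admissible $\bar\beta$, or whether the logarithm in Theorem 1 is necessary. Models with singular Fisher information, including mixtures with too many components, are not covered.
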